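# A COUNTING PROOF OF THE COVERAGE DECOMPOSITION FOR BOUNDARY-AWARE CONFORMAL RECALIBRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online conformal methods control coverage by moving the endpoints of a prediction interval in response to errors. When the available quantile levels are bounded, some of these moves are cut short. For *Boundary-aware Conformal Recalibration* (BaCR), Du et al. (2026) express the resulting coverage error exactly as one tracker term and two clipping terms. Their proof derives an identity for each endpoint, merges the identities within each period, and averages over periods. We prove the same theorem, under the same hypotheses, by a single count. If a run of $T$ steps has coverage $c$, its endpoints make $(1-c)T$ outward moves and $(1+c)T$ inward moves. The decomposition is the difference between the distances travelled in the two directions, and no auxiliary lemma is needed.

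## 1 INTRODUCTION

Conformal prediction turns point forecasts into prediction sets with guaranteed coverage on exchangeable data (Vovk et al., 2005). Time series are rarely exchangeable, so online methods instead adjust their intervals after each observation (Gibbs & Candès, 2021).

BaCR (Du et al., 2026) does this for each component of a multivariate series. Three features complicate its analysis: the two endpoints move separately, each is clipped at two boundaries, and both are reset periodically. The main theorem of that paper accounts for all three in an exact coverage identity.

The existing proof sorts the updates by endpoint and by period. We sort them only by *direction*. All outward moves have one prescribed length, all inward moves have another, and the empirical coverage determines how many there are of each. The endpoint and period of a move can then be forgotten.

This note makes two contributions:

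- We prove the full decomposition and both of its bounds with one count and one displayed calculation. The original proof is already elementary, and the gain is that its intermediate identities become unnecessary.
- As a supplement, we give a short derivation of the accompanying $L^1$ convergence result under weaker assumptions. The main proof does not use it.

## 2 RELATED WORK

**Coverage Identities.** Gibbs & Candès (2021, Proposition 4.1) obtain long-run coverage by telescoping an unclipped scalar update. Lai & Raskutti (2026, Proposition 3.1) give the exact identity for one level projected onto $[0,1]$, with a correction for each boundary. Opoku & Banahene (2026) restate it for a general interval. Wang & Hyndman (2024) treat two-sided quantile tracking by analyzing each tail and combining the bounds. The closest work is Du et al. (2026), to whom Theorem 1 below is due.

**Balance Arguments.** That net change equals inflow minus outflow is a standard tool in the sample-path analysis of queues (El-Taha & Stidham, 1999). It is also the principle behind the telescoping arguments above, and we use it too. What we add is the observation that, with the endpoints pooled, both attempted flows can be read directly from the coverage.

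## 3 PROBLEM SETUP

**Online Forecasting.** Fix any component and forecast horizon, and omit both from the notation. The run has $T=KP$ steps, divided into $K$ consecutive periods of length $P$. At step $t$, the target is $Y_t$, its forecast is $\widehat Y_t$, and the residual is $R_t=Y_t-\widehat Y_t$. The data are arbitrary.

**Residual Quantile Estimates.** Let $\alpha$ be the target miscoverage, with

$$0<q_{\min}<\tfrac{\alpha}{2}<\tfrac12<1-\tfrac{\alpha}{2}<q_{\max}<1 .$$

At each step, a recalibrated quantile estimate $\widetilde Q_t^{\,p}$ is available for $p\in[q_{\min},q_{\max}]$. As in Du et al. (2026), it is nondecreasing in $p$. We use no other property of the forecaster, the quantile model or the recalibrator.

**Empirical Coverage.** Levels $l_t\in[q_{\min},\frac12]$ and $u_t\in[\frac12,q_{\max}]$ determine the interval and its coverage:

$$\widehat C_t=\big[\widehat Y_t+\widetilde Q_t^{\,l_t},\ \widehat Y_t+\widetilde Q_t^{\,u_t}\big],\qquad \widehat{\mathrm{Cov}}_T=\frac1T\sum_{t=1}^T\mathbf 1\{Y_t\in\widehat C_t\}.$$

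## 4 METHODOLOGY

**Component-wise Trackers.** After observing $Y_t$, BaCR replaces its levels by

$$
\begin{aligned}
l_t'&=\Pi_{[q_{\min},\,1/2]}\Big[l_t-\eta\big(\mathbf 1\{R_t<\widetilde Q_t^{\,l_t}\}-\tfrac\alpha2\big)\Big],\\
u_t'&=\Pi_{[1/2,\,q_{\max}]}\Big[u_t+\eta\big(\mathbf 1\{R_t>\widetilde Q_t^{\,u_t}\}-\tfrac\alpha2\big)\Big],
\end{aligned}\tag{1}
$$

where $\eta>0$ and $\Pi_I$ is projection onto $I$. Thus each level makes one *move* per step:

- If the target lies strictly beyond its endpoint, the move is **outward** (away from $\frac12$), with prescribed length $\eta(1-\frac\alpha2)$.
- Otherwise the move is **inward**, with prescribed length $\eta\frac\alpha2$.

A move stops if it reaches the end of its range, and its remaining length is *clipped*. Within a period, the next step uses $(l_t',u_t')$. Between periods, BaCR resets the levels and replays old data. We allow this to produce any levels in their ranges. Replayed updates are not online steps and are not counted.

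**Terms of the Decomposition.** Call $w_t=u_t-l_t$ the *width*, and put $w_t'=u_t'-l_t'$. Let $L^{\rm wid}$ be the total length clipped at $q_{\min}$ or $q_{\max}$ during the run, and let $L^{\rm nar}$ be the total length clipped at $\frac12$. Define

$$\mathcal G_T=\frac{1}{\eta T}\sum_{k=1}^K\big(w'_{kP}-w_{(k-1)P+1}\big),\qquad
\bar\pi_T^{\rm wid}=\frac{L^{\rm wid}}{\eta T(1-\alpha/2)},\qquad
\bar\pi_T^{\rm nar}=\frac{L^{\rm nar}}{\eta T(\alpha/2)}.\tag{2}$$

These are exactly the quantities of Du et al. (2026). Their states $\delta^{\rm lo},\delta^{\rm hi}$ differ from our levels by constants, so changes in $\delta^{\rm hi}-\delta^{\rm lo}$ are changes in width. They normalize clipped lengths with $P$ in place of $T$ and then average over the $K$ periods, which gives Eq. 2.

## 5 THEORETICAL ANALYSIS

We now state the decomposition and prove it in full. Only the supplementary bounds are deferred to Appendix A.

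**Theorem 1** (Coverage decomposition; Du et al., 2026, Theorem 1)**.** *On any run of $T=KP$ steps, each component satisfies*

$$\widehat{\mathrm{Cov}}_T-(1-\alpha)=-\mathcal G_T-\Big(1-\frac\alpha2\Big)\bar\pi_T^{\rm wid}+\frac\alpha2\,\bar\pi_T^{\rm nar},\tag{3}$$

*and hence*

$$-|\mathcal G_T|-\Big(1-\frac\alpha2\Big)\bar\pi_T^{\rm wid}\ \le\ \widehat{\mathrm{Cov}}_T-(1-\alpha)\ \le\ |\mathcal G_T|+\frac\alpha2\,\bar\pi_T^{\rm nar}.\tag{4}$$

*Proof.* Write $c=\widehat{\mathrm{Cov}}_T$. The endpoints are ordered, so a covered target lies beyond neither and a missed target lies beyond exactly one. Of the $2T$ moves, therefore, $(1-c)T$ are outward and $(1+c)T$ are inward. Each starts in its range, so it can be clipped only at the boundary it is heading for. The total within-period growth of the width is thus

$$\eta T\,\mathcal G_T=\underbrace{\Big[\eta\big(1-\tfrac\alpha2\big)(1-c)T-L^{\rm wid}\Big]}_{\text{distance travelled outward}}-\underbrace{\Big[\eta\tfrac\alpha2(1+c)T-L^{\rm nar}\Big]}_{\text{distance travelled inward}}=\eta T(1-\alpha-c)-L^{\rm wid}+L^{\rm nar}.$$

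Dividing by $\eta T$ gives Eq. 3. Since clipped lengths are nonnegative, Eq. 4 follows. □

**Comparison with Earlier Proofs.** Du et al. (2026) introduce a signed clipping remainder for each endpoint and split these into four masses per period. They telescope two recursions (their Lemma 1), add the results and regroup the masses (their Proposition 1), and average over periods (their Theorem 2).

Starting from Lai & Raskutti (2026) leads to the same steps. Their identity concerns one projected scalar without resets. The width is not such a scalar, because an endpoint can be clipped while the width is strictly inside its own range. Their identity must therefore be applied to each endpoint in each period, and the results recombined.

The count needs no signed remainders, endpoint identities or period identities. It also explains the constants in Eq. 3. The coefficients $1-\frac\alpha2$ and $\frac\alpha2$ are the two move lengths in units of $\eta$, while $T\bar\pi_T^{\rm wid}$ and $T\bar\pi_T^{\rm nar}$ are the numbers of moves lost to clipping, counted fractionally.

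**Remark 1** (Vanishing coverage error)**.** *Suppose that, within each period, the expected move of each level never points away from some fixed level at distance at least $m>0$ from its boundaries. Proposition 1 in Appendix A shows that, for fixed $m$, $\widehat{\mathrm{Cov}}_T\to1-\alpha$ in $L^1$ as $\eta\to0$ and $\eta P\to\infty$. This covers both the accurate and the misspecified case in Remark 1 of Du et al. (2026), without their conditions on approximation and replay errors.*

## 6 CONCLUSION

The coverage of BaCR fixes how many of its moves go outward and how many go inward. Subtracting the distances travelled gives the coverage decomposition for arbitrary data, arbitrary monotone quantile estimates and arbitrary feasible resets.

## A THEORETICAL ANALYSIS

This appendix bounds the terms of Eq. 3. The first two paragraphs recover bounds of Du et al. (2026) by essentially their arguments.

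**Tracker Term Across Periods.** The width lies in $[0,D]$, where $D=q_{\max}-q_{\min}$, so it changes by at most $D$ over each period. Let $J_k=w_{kP+1}-w'_{kP}$ be its jump at the $k$th reset. Then $\eta T\mathcal G_T+\sum_{k<K}J_k=w_T'-w_1$. These two facts give

$$|\mathcal G_T|\le\min\left\{\frac{D}{\eta P},\ \frac{D+\big|\sum_{k<K}J_k\big|}{\eta T}\right\}.\tag{5}$$

**Saturation and Boundary Clipping.** The average saturation signal of BaCR is

$$\overline{\rm sat}_T=\frac1T\sum_{t=1}^T\max\left\{0,\ \frac{\alpha/2-l_t'}{\alpha/2-q_{\min}},\ \frac{u_t'-(1-\alpha/2)}{q_{\max}-(1-\alpha/2)}\right\}.$$

A step has at most one outward move. That move adds at most $1/T$ to $\bar\pi_T^{\rm wid}$, and adds nothing unless it ends on an outer boundary, where the maximum equals one. Hence $\bar\pi_T^{\rm wid}\le\overline{\rm sat}_T$.

**Accurate and Misspecified Quantile Estimates.** Now let the data be random. Let $(\mathcal H_t)$ be a filtration such that the levels and quantile estimates used at step $t$ are $\mathcal H_t$-measurable. For either endpoint, write Eq. 1 as $x_t'=\Pi_I[x_t+\eta Z_t]$. Here $|Z_t|\le1$, and the range $I$ has length less than $\frac12$.

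**Assumption 1** (Interior restoring level)**.** *There is a constant $m>0$ with the following property. For each endpoint and period $k$, some $\mathcal H_{(k-1)P+1}$-measurable level $x^\star\in I$ has distance at least $m$ from both ends of $I$ and satisfies, at every step of that period,*

$$(x_t-x^\star)\,\mathbb E[Z_t\mid\mathcal H_t]\le0\quad\text{almost surely}.$$

This is implied by Assumption 1(i) of Du et al. (2026), which also requires a positive restoring slope. It holds when the estimates are the exact quantiles of a continuous conditional law, since then $\mathbb E[Z_t\mid\mathcal H_t]=x^\star-x_t$ for the nominal level $x^\star=\frac\alpha2$ or $1-\frac\alpha2$.

**Proposition 1** (Finite-time coverage bound)**.** *Under Assumption 1, for every $\eta>0$,*

$$\mathbb E\big|\widehat{\mathrm{Cov}}_T-(1-\alpha)\big|\le\frac{D}{\eta P}+\frac1m\Big(\frac1{4\eta P}+\eta\Big).$$

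Like Du et al. (2026), we follow the squared distance to $x^\star$, but we retain the decrease caused by projection. This is a classical way to bound reflection terms in convex domains (Tanaka, 1979). Lai & Raskutti (2026, Appendix B) also discuss conditions under which boundary terms vanish.

*Proof.* Fix an endpoint and a period, and put $v_t=x_t+\eta Z_t-x_t'$, so that $|v_t|$ is the clipped length. If $v_t>0$, then $x_t'$ is the upper end of $I$. If $v_t<0$, it is the lower end. In all cases $v_t(x_t'-x^\star)\ge m|v_t|$, and so

$$(x_t'-x^\star)^2+2m|v_t|\le(x_t'+v_t-x^\star)^2\le(x_t-x^\star)^2+2\eta(x_t-x^\star)Z_t+\eta^2.$$

The cross term on the right has nonpositive expectation. Taking expectations and summing over the period gives $2m\,\mathbb E\sum_t|v_t|\le\frac14+P\eta^2$. Adding over both endpoints and all $K$ periods, we obtain

$$\mathbb E\Big[\big(1-\tfrac\alpha2\big)\bar\pi_T^{\rm wid}+\tfrac\alpha2\bar\pi_T^{\rm nar}\Big]=\frac{\mathbb E[L^{\rm wid}+L^{\rm nar}]}{\eta T}\le\frac1m\Big(\frac1{4\eta P}+\eta\Big).$$

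Eqs. 3 and 5 complete the proof. □

This bound yields the limit in Remark 1. It is not informative at the values $\eta=0.03$ and $P=36$ used in the BaCR experiments, whereas Theorem 1 is exact for all $\eta$ and $P$.
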